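# How Simply Can the Sinusoid Effect Be Proved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idé (2006) traced the sine waves of subsequence time-series clustering to one statement: if a wave number dominates the power spectrum, then the top singular vectors of the subsequence matrix are nearly sinusoids of that wave number. We give a half-page proof for arbitrary time series, with an asymptotically sharp error bound. It uses Bessel's inequality and one identity for a sliding window, and needs no perturbation theorem. Short further arguments treat a peak that holds only a small share of the total power, the k-means centers themselves, and their relative phases.

## 1 Introduction

Subsequence time-series clustering (STSC) cuts a series into overlapping windows and clusters the windows as vectors. Keogh, Lin and Truppel [7] found that the resulting k-means centers look like sine waves for very different inputs.

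Idé [5] explained this *sinusoid effect* through translational symmetry. His derivation is exact when the window is as long as the series, and approximate otherwise. Fujimaki, Hirose and Nakata [3] also studied the effect by frequency analysis; we have not compared our argument with the details of theirs. The simplest rigorous proof we know is due to Alexeev, Luo, Mixon and Zhang [1], and concerns a sinusoid plus noise.

Our point is that little machinery is needed. Singular vectors and cluster centers are both linear combinations of windows, so they cannot contain much of a frequency that the windows lack. Translational symmetry is needed only to show that the sine and the cosine are about equally strong. This follows by subtracting two Fourier coefficients.

Section 2 recalls the claims and their existing proofs, and Section 3 fixes notation. Section 4 proves the main theorem. Section 5 turns to k-means, Section 6 works out examples, and Section 7 concludes. The half-page proof consists of Subsections 3.3, 4.1 and 4.2.

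## 2 The Sinusoid Effect and Its Known Proofs

Let $w$ be the window size, and let $H$ have the windows as columns. We paraphrase the main theorem of [5] and its supplement on phases.

**Claim 1** ([5, Theorem 3]). *For any series in which the Fourier index $q$ dominates, the top left singular vectors of $H$ are close to sinusoids of wavelength $w/q$.*

**Claim 2** ([5, Theorem 4]). *In that situation, k-means STSC reduces to clustering sinusoids of uniformly distributed phase, and the optimal centers are spaced in phase by $2\pi/k$.*

Sinusoids of one wavelength span at most a plane, so Claim 1 concerns at most two singular vectors.

Idé writes $HH^{\mathrm T}$ in terms of translation operators and passes to the Fourier basis. He then assumes that phase cancellation makes a remainder term negligible (his Eq. (17)). He reaches k-means through a spectral relaxation.

Alexeev et al. [1, Theorem 2] take $q=1$ and split the matrix into signal and noise. They diagonalize a circulant matrix, estimate the noise entrywise, and apply Weyl's inequality and Wedin's $\sin\Theta$ theorem [10]. Their conclusion is about spectral clustering with $k=3$.

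We need neither the full Fourier matrix nor a noise model. The only facts about matrices that we use are the singular value decomposition and the min-max principle. Subsection 6.1 recovers the subspace bound of [1], slightly improved, in a few lines.

Several ingredients are familiar. Equation (1) is the sliding DFT recurrence [6], and combining adjacent Fourier coefficients is a standard way to taper a window [4]. Inequality (3) is the elementary core of a $\sin\Theta$ bound. Its use for cluster centers follows [11, 8]. Averaging over cyclic shifts, as in Subsection 4.3, yields the circulant approximation of [2]. The optimal k-means of a uniform circle appear in [9]. We prove what we need of each.

## 3 Preliminaries

### 3.1 Windows and their Fourier coefficients

Let $x_1,\dots,x_n$ be real. As in [5], we impose the periodic boundary condition $x_{p+n}=x_p$. For $3\le w\le n$, put
$$s_p=(x_p,\dots,x_{p+w-1})^{\mathrm T},\qquad H=[s_1,\dots,s_n].$$
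Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $HH^{\mathrm T}$. Choose orthonormal left and right singular vectors $u^{(j)}$ and $v^{(j)}$, so that $Hv^{(j)}=\sqrt{\lambda_j}\,u^{(j)}$.

Let $\omega=e^{2\pi i/w}$. The vectors $f_r=w^{-1/2}(\omega^{rl})_{l=1}^w$, with $r$ taken modulo $w$, form an orthonormal basis of $\mathbb C^w$. Define
$$a_r(p)=f_r^*s_p=\frac1{\sqrt w}\sum_{l=1}^w\omega^{-rl}x_{p+l-1},\qquad P_r=\sum_{p=1}^n|a_r(p)|^2 .$$
We regard $a_r$ as a vector in $\mathbb C^n$. Then $a_{-r}=\bar a_r$ and $P_r=\|a_r\|^2=f_r^*HH^{\mathrm T}f_r$.

The numbers $P_r$ are the power spectrum summed over all windows. They are the exact diagonal entries in Eqs. (16) and (17) of [5].

### 3.2 Dominance

Fix an integer $0\le q\le w/2$ with $P:=P_q>0$. Let $V\subset\mathbb R^w$ be the space of sinusoids $A\cos(2\pi ql/w+\phi)$. It is a plane if $0<q<w/2$, and a line otherwise. Let $Q$ be the orthogonal projection onto $V^\perp$. Thus $Q$ deletes the components $\pm q$, and $\|Qu\|$ is the distance from $u$ to $V$.

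Dominance is not quantified in [5], and it has two natural measures:
$$\varepsilon=\frac1P\sum_{r\ne\pm q}P_r,\qquad \delta=\frac1P\max_{r\ne\pm q}P_r\le\varepsilon .$$
Small $\varepsilon$ means that the other components are negligible together, as in Eq. (19) of [5]. Small $\delta$ means only that the spectrum has a single high peak. We prove Claim 1 under both readings.

Throughout, we abbreviate
$$a=a_q,\qquad b=a_{q-1},\qquad z=\omega^q .$$
Since $q-1\not\equiv\pm q \pmod w$, we have $\|b\|^2\le\delta P$.

### 3.3 Sliding the window

Let $T$ be the unitary shift $(Ty)(p)=y(p+1)$ on $\mathbb C^n$. Reindexing the sum that defines $a_r(p+1)$ gives
$$a_r(p+1)=\omega^ra_r(p)+\frac{x_{p+w}-x_p}{\sqrt w}. \tag{1}$$
The last term does not depend on $r$, so it cancels in a difference:
$$T(a-a_r)=za-\omega^ra_r\qquad\text{for every } r. \tag{2}$$

## 4 Singular Vectors of H

### 4.1 The first singular vector

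Let $v_1,\dots,v_k\in\mathbb R^n$ be orthonormal. Bessel's inequality for the rows of $QH$, followed by Parseval's identity for its columns, gives
$$\sum_{j=1}^k\|QHv_j\|^2\le\|QH\|_F^2=\sum_{r\ne\pm q}P_r=\varepsilon P, \tag{3}$$
where $\|\cdot\|_F$ is the Frobenius norm. For the first two right singular vectors, this reads
$$\lambda_1\|Qu^{(1)}\|^2+\lambda_2\|Qu^{(2)}\|^2\le\varepsilon P. \tag{4}$$
Since $\lambda_1\ge f_q^*HH^{\mathrm T}f_q=P$, we already have $\|Qu^{(1)}\|^2\le\varepsilon$.

### 4.2 The second singular vector

Let $0<q<w/2$. We need a lower bound on $\lambda_2$. Multiply the cases $r=-q$ and $r=q-1$ of (2) entrywise, and sum over $p$. The shift does not change the sum, so
$$\sum(a-\bar a)(a-b)=\sum(za-\bar z\bar a)(za-z\bar\omega b).$$
The terms $|a|^2$ cancel, leaving
$$(1-z^2)\sum a^2=(1-z^2\bar\omega)\sum ab-(1-\bar\omega)\sum\bar ab .$$
Now $z^2$ is a $w$-th root of unity other than $1$. Hence $|1-\bar\omega|\le|1-z^2|$, and so $|1-z^2\bar\omega|\le2|1-z^2|$. By Cauchy–Schwarz,
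$$\Big|\sum a^2\Big|\le3\|a\|\|b\|\le3\sqrt\delta\,P .$$
Every unit vector of $V$ has the form $u=(cf_q+\bar cf_{-q})/\sqrt2$ with $|c|=1$. For this vector,
$$\|H^{\mathrm T}u\|^2=2\sum(\operatorname{Re}\bar ca)^2=P+\operatorname{Re}\Big(\bar c^{\,2}\sum a^2\Big).$$
As $V$ is a plane, the min-max principle yields
$$\lambda_2\ge(1-3\sqrt\delta)P. \tag{5}$$
Inserting (5) in (4) completes the proof of Claim 1 in the following form.

**Theorem 1.** *For every time series and window size, $\|Qu^{(1)}\|^2\le\varepsilon$. If $0<q<w/2$ and $\delta<1/9$, then also*
$$\|Qu^{(1)}\|^2+\|Qu^{(2)}\|^2\le\frac{\varepsilon}{1-3\sqrt\delta}.$$

The exact statement of [5] for $w=n$ follows from (1) as well. In that case the last term of (1) vanishes, so $Ta_r=\omega^ra_r$. Distinct eigenspaces of $T$ are orthogonal, so $f_r^*HH^{\mathrm T}f_{r'}=\sum a_r\bar a_{r'}=0$ for $r\ne r'$. Thus each $f_r$ is an eigenvector of $HH^{\mathrm T}$ with eigenvalue $P_r$, whatever the data. If $\delta<1$, the top eigenspace is exactly $V$.

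### 4.3 A peak above a broad background

A high peak above a broad noise floor can have small $\delta$ and large $\varepsilon$. To cover this case, we replace the Frobenius norm in (3) by the operator norm.

By (2), we have $(T-z)(a-b)=z(1-\bar\omega)b$, which has norm at most $(2\pi/w)\|b\|$. Telescoping gives $\|(T^t-z^t)(a-b)\|\le\pi\|b\|$ for integers $|t|\le w/2$. Therefore
$$\|T^ta-z^ta\|\le(\pi+2)\sqrt{\delta P}\qquad(|t|\le w/2). \tag{6}$$
By conjugation, the same bound holds for $a_{-q}$ and $\omega^{-q}$.

Let $u\in\mathbb R^w$ be a unit vector supported on the first $\lceil w/2\rceil$ coordinates. Put
$$c_r=u^{\mathrm T}f_r,\qquad y_t=\sum_{r\ne\pm q}\omega^{rt}c_ra_r .$$
Then $\sum|c_r|^2=1$, $H^{\mathrm T}u=\sum_rc_ra_r$, and $H^{\mathrm T}Qu=y_0$. Orthogonality of the functions $t\mapsto\omega^{rt}$ gives
$$\sum_{t=0}^{w-1}\|y_t\|^2=w\sum_{r\ne\pm q}|c_r|^2P_r\le w\,\delta P .$$
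So some $t\in\{0,\dots,\lfloor w/2\rfloor\}$ has $\|y_t\|\le\sqrt{2\delta P}$.

Move $u$ to the right by these $t$ places. It stays inside the window, so $H^{\mathrm T}u$ becomes $T^tH^{\mathrm T}u$, while $c_r$ becomes $\omega^{rt}c_r$. Hence $T^t\sum_rc_ra_r=\sum_r\omega^{rt}c_ra_r$, that is,
$$T^ty_0=y_t-\sum_{r\in\{q,-q\}}c_r(T^t-\omega^{rt})a_r .$$
The coefficients $|c_r|$ in the last sum total at most $\sqrt2$. By (6),
$$\|H^{\mathrm T}Qu\|=\|y_0\|\le(\pi+3)\sqrt{2\delta P}.$$

Moving left instead gives the same bound for unit vectors supported on the last $\lfloor w/2\rfloor$ coordinates. Any unit vector splits into two pieces with these supports, whose norms sum to at most $\sqrt2$. So $H^{\mathrm T}Q$, and with it $QH$, has operator norm at most $2(\pi+3)\sqrt{\delta P}$. Since $4(\pi+3)^2<151$,
$$\|QHv\|^2\le151\,\delta P\qquad\text{for every unit vector } v. \tag{7}$$
Taking $v=v^{(1)}$ and $v=v^{(2)}$, and using $\lambda_1\ge P$ and (5), we obtain Claim 1 under the weaker hypothesis.

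**Theorem 2.** *For every time series and window size, $\|Qu^{(1)}\|^2\le151\,\delta$. If $0<q<w/2$ and $\delta<1/9$, then also $\|Qu^{(2)}\|^2\le151\,\delta/(1-3\sqrt\delta)$.*

## 5 Cluster Centers of k-Means

### 5.1 Shape of the centers

No relaxation is needed to pass to k-means. Let $C_1,\dots,C_k$ partition $\{1,\dots,n\}$ into nonempty clusters with centers $m^{(j)}$. The normalized indicators $v_j=\mathbf 1_{C_j}/\sqrt{|C_j|}$ are orthonormal, and $Hv_j=\sqrt{|C_j|}\,m^{(j)}$. So (3) and (7) apply to the centers directly.

For a relative error, we must also know that the centers are not too small. The k-means objective equals $\sum_p\|s_p\|^2-G$, where
$$G=\sum_j|C_j|\,\|m^{(j)}\|^2 .$$
An optimal partition therefore maximizes $G$. Define
$$\kappa=\frac{nP}{\big(\sum_p|a(p)|\big)^2}\ge1 .$$
We have $\kappa=1$ when the dominant component has the same amplitude in every window, as in Eq. (19) of [5].

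The projection of $s_p$ onto $V$ has norm $\sqrt{\dim V}\,|a(p)|$. So some member $u$ of an orthonormal basis of $V$ satisfies $\sum_p|u^{\mathrm T}s_p|\ge\sum_p|a(p)|/\sqrt2$. For $2\le k\le n$, choose a partition in which no cluster contains both positive and negative values of $u^{\mathrm T}s_p$. By Cauchy–Schwarz, it has
$$G\ge\sum_j|C_j|\,(u^{\mathrm T}m^{(j)})^2\ge\frac1n\Big(\sum_p|u^{\mathrm T}s_p|\Big)^2\ge\frac P{2\kappa}.$$
We have proved the following.

**Theorem 3.** *Let $\eta=\min(\varepsilon,151k\delta)$. Every partition into $k$ clusters satisfies*
$$\sum_j|C_j|\,\|Qm^{(j)}\|^2\le\eta P .$$
*If $k\ge2$ and the partition is optimal, the left side is at most $2\kappa\eta\sum_j|C_j|\,\|m^{(j)}\|^2$.*

### 5.2 Phases of the centers

Claim 2 is derived in [5] under two idealizations: a constant amplitude (its Eq. (19)) and a continuum of phases (its Eq. (20)). We express both as limits. Fix $k\ge2$, and consider a sequence of problems with $0<q<w/2$ and
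$$\delta\to0,\qquad\kappa\to1,\qquad N:=w/\gcd(q,w)\to\infty. \tag{8}$$
Put $\zeta_p=a(p)\sqrt{n/P}$. The projection of $s_p$ onto $V$ has entries $A\operatorname{Re}(\zeta_p\omega^{ql})$, where $A=2\sqrt{P/(nw)}$.

Take an optimal partition for each problem, and let $\nu_j$ put mass $1/n$ at $\zeta_p$ for each $p\in C_j$. These measures have second moments at most $1$. So every subsequence has a further subsequence along which each $\nu_j$ converges weakly to a measure $\mu_j$, with convergence of masses and first moments. It suffices to argue along such a subsequence. Let $\alpha_j$ be the mass of $\mu_j$, and put $\mu=\sum_j\mu_j$.

*The measure $\mu$ is uniform on the unit circle.* The mean of $(|\zeta_p|-1)^2$ is $2-2\kappa^{-1/2}\to0$, so $\mu$ is supported on the circle. By (6), the mean of $|\zeta_{p+t}-z^t\zeta_p|^2$ is at most $(\pi+2)^2\delta$ for $|t|\le w/2$. Shifting $p$ does not change the empirical distribution, and these $z^t$ include all $N$-th roots of unity. Hence $\mu$ is invariant under every rotation.

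*The clustering reduces to the circle.* Splitting each center along $V$ and $V^\perp$ and using Theorem 3, we get
$$\frac G{2P}=\sum_j\frac{|\int\zeta\,d\nu_j|^2}{\nu_j(\mathbb C)}+o(1)\ \longrightarrow\ \sum_{\alpha_j>0}\frac{|\int\zeta\,d\mu_j|^2}{\alpha_j}.$$
A term with $\alpha_j=0$ disappears because it is at most $\int|\zeta|^2d\nu_j\le2\nu_j(\mathbb C)+2\int(|\zeta|-1)^2d\nu_j\to0$.

Since $\mu_j\le\mu$, its first moment in a given direction is largest exactly when its mass fills the arc centered on that direction. Thus $|\int\zeta\,d\mu_j|\le\sin(\pi\alpha_j)/\pi$, with equality only if $\mu_j$ is the restriction of $\mu$ to an arc.

Write $h(y)=\sin^2y/y$, with $h(0)=0$. An optimal partition does at least as well as cutting the $\zeta$-plane into $k$ equal sectors, so
$$\frac k\pi\,h\Big(\frac\pi k\Big)\le\lim\frac G{2P}\le\frac1\pi\sum_jh(\pi\alpha_j). \tag{9}$$

*Equal arcs are the only optimum.* We show that $\sum_jh(y_j)\le kh(\pi/k)$ whenever $y_j\ge0$ and $\sum y_j=\pi$, with equality only when all $y_j$ are equal.

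For $k=2$, write $y_{1,2}=\pi/2\pm t$. For $0<t<\pi/2$, we have $\sin t>2t/\pi$, so
$$h(y_1)+h(y_2)=\frac4\pi\cdot\frac{\cos^2t}{1-4t^2/\pi^2}<\frac4\pi=2h(\pi/2).$$
For $t=\pi/2$, the sum is $0$.

For $k\ge3$, we compute
$$h''(y)=\frac{2}{y^3}\big[(\sin y-y\cos y)^2-y^2\sin^2y\big].$$
This is negative on $(0,\pi/2]$, because there $0<\sin y-y\cos y=\int_0^yt\sin t\,dt\le\frac12y^2\sin y<y\sin y$. So the tangent to $h$ at $\pi/k$ lies above $h$ on $[0,\pi/2]$ and touches it only once. Its slope is at least $h'(\pi/3)>0$, so it also lies strictly above $h$ on $[\pi/2,\pi]$, where $h$ decreases. Summing the tangent inequality over $j$ gives the assertion.

Both inequalities in (9) are therefore equalities. The $\mu_j$ occupy $k$ equal arcs that tile the circle. After relabeling, their centroids are $\frac k\pi\sin\frac\pi k\;e^{i(\phi+2\pi j/k)}$ for some $\phi$. Finally, $|C_j|/n\to1/k$, so Theorem 3 gives $\|Qm^{(j)}\|^2=o(P/n)$. This proves Claim 2 for the actual k-means centers.

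**Theorem 4.** *Under (8), the empirical distribution of the $\zeta_p$ tends to the uniform distribution on the unit circle. For a suitable labeling and phase $\phi$ in each problem, the optimal center $m^{(j)}$ equals the vector with entries*
$$A\,\frac k\pi\sin\frac\pi k\;\cos\Big(\frac{2\pi ql}w+\phi+\frac{2\pi j}k\Big),\qquad l=1,\dots,w,$$
*up to a relative Euclidean error that tends to zero.*

## 6 Examples

### 6.1 A sinusoid plus noise

Alexeev et al. [1] consider $x_t=c_0+\beta\sin(2\pi(t-t_0)/w)+e_t$. They take $n$ windows without wrap-around, where $w$ divides $n$, and subtract the mean window. The resulting matrix is $B=S+E$, where $S$ holds the windows of the sinusoid and $E$ holds the centered windows of $e$.

Take $q=1$, so that $QS=0$. Each $e_t$ occurs in at most $w$ windows, and centering does not increase the Frobenius norm. Hence $\|QB\|_F\le\|E\|_F\le\sqrt w\,\|e\|$.

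For a unit vector $u\in V$, the sequence $S^{\mathrm T}u$ is a sinusoid of amplitude $|\beta|\sqrt{w/2}$ over whole periods. So $\|B^{\mathrm T}u\|\ge\frac12|\beta|\sqrt{wn}-\sqrt w\,\|e\|$. By min-max and the inequality in (3), the top left singular vectors of $B$ satisfy
$$\big(\|Qu^{(1)}\|^2+\|Qu^{(2)}\|^2\big)^{1/2}\le\bigg(\frac{|\beta|}{\sqrt{4\|e\|^2/n}}-1\bigg)^{-1}$$
whenever the bracket on the right is positive. The left side is the chordal distance between their span and $V$. This is the bound of [1, Theorem 2(b)], without the additional term $12w\|e\|_\infty^2/n$ that appears there under the square root.

### 6.2 A detuned sinusoid

Fix $w$ and $0<q<w/2$. Let $x_t=\cos(2\pi(q+\tau)t/w)$ for a small rational $\tau>0$, and let $n$ be a multiple of the period. The series is not $w$-periodic, so (1) forces $b\ne0$, and hence $\varepsilon>0$. As $\tau\to0$, the windows approach unit-amplitude sinusoids in $V$ uniformly, so $\varepsilon\to0$.

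Here $H$ has rank two, so (4) is an equality. Also $\lambda_1=(2+\varepsilon)P-\lambda_2\le(1+\varepsilon+3\sqrt\delta)P$ by (5). Thus
$$\|Qu^{(1)}\|^2+\|Qu^{(2)}\|^2\ge\frac\varepsilon{1+\varepsilon+3\sqrt\delta},$$
and the two-vector bound of Theorem 1 is asymptotically sharp.

Repeating the series changes neither $\varepsilon$ nor the left singular vectors. So a large $n$ does not by itself remove the remainder in Eq. (17) of [5].

### 6.3 A series with four phases

Let $w=n=4$, $q=1$ and $x=(1,0,-1,0)$. Then $\varepsilon=0$ and $\kappa=1$, and the windows are the vertices of a square. For $k=3$, an optimal partition merges two adjacent vertices. The phase gaps are $3\pi/4$, $3\pi/4$ and $\pi/2$. So the continuum idealization behind Claim 2, our condition $N\to\infty$, cannot be dropped.

## 7 Concluding Remarks

The main theorem of [5] rests on two elementary facts. Bessel's inequality keeps every strong singular direction close to the dominant sinusoids. The boundary term of a sliding window is the same at all frequencies, and cancelling it shows that there are two such directions. The same facts lead to the results on k-means, for any number of clusters.

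Our bounds hold in the worst case, and the constant $151$ has not been optimized. We do not claim that they are numerically tight for moderate peaks, such as those in the experiments of [5].
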